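# The Leave-One-Out Cross Validation Filter and Its Minimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross validation (CV) is the criterion that generalized cross validation (GCV) was designed to imitate. For state space models GCV can be updated at constant cost by the filter of Bottegal and Pillonetto, whereas the standard CV algorithms revisit the whole record. We construct a forward filter that returns the CV score with any prescribed relative error $\varepsilon$, at every instant and for every data sequence. If the innovation variances are bounded, its memory and update cost do not grow with time. No stability, observability or excitation condition is needed. We also prove that the filter is asymptotically optimal, including the leading constant. For models with $n$ states, the least possible filter order is asymptotic to
$$
\frac1{n!}\left(\frac{2\log(1/\varepsilon)}{n\log\log(1/\varepsilon)}\right)^n .
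$$
Under exponential stability the least order is $\Theta((\log(1/\varepsilon))^{n/(n+1)})$. Finally, a bank of these filters satisfies a time-uniform oracle inequality under model mismatch, including cases where GCV loses an arbitrarily large factor.

## 1 Introduction

Consider a signal described by
$$
x_{k+1}=A_kx_k+\omega_k,\qquad y_k=C_kx_k+e_k, \tag{1}
$$
with state $x_k\in\mathbb R^n$, scalar output $y_k$ and noises $\omega_k,e_k$. Tracking problems, smoothing splines and regularized least squares all have this form [2,20]. The Kalman filter solves them recursively once the model is fixed. In practice the model must be selected from the same data stream, and none of the candidates is exactly right.

A classical selection rule is leave-one-out cross validation [1,19]. Let $Y_t=[y_1\ \dots\ y_t]^T$, and let $\hat y^{-k}_t$ be the best linear estimate of $y_k$, under (1), from the other entries of $Y_t$. With $H_t$ the influence matrix of the smoother, the score is
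$$
\mathrm{CV}_t=\sum_{k=1}^t(y_k-\hat y_t^{-k})^2=\sum_{k=1}^t\frac{(y_k-[H_tY_t]_k)^2}{(1-[H_t]_{kk})^2}. \tag{2}
$$
GCV [12] replaces each leverage $[H_t]_{kk}$ by the average leverage. This simplification has a statistical price. For instance, the asymptotic optimality of CV [16] extends to unequal noise variances, while in general that of GCV does not [3].

The simplification also has a computational benefit. Bottegal and Pillonetto [5] differentiated the Kalman equations with respect to the noise variance and obtained a filter that updates GCV in $O(1)$ operations. For CV, the algorithms of de Jong [8] and of Kohn and Ansley [15] need a backward pass, so each new measurement costs $O(t)$. Recent structured matrix methods are also batch methods [17]. The obstacle is that a new measurement changes all the denominators in (2), each by a different amount. Old terms cannot simply be frozen, since in problems such as system identification the estimator never forgets.

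This paper shows that CV can nevertheless be propagated on-line to any accuracy, and determines how large the filter must be. The construction rests on a counting principle: *at any instant, only a bounded number of denominators in (2) can still be changed appreciably by the entire future.* Those terms are stored individually. All the others are merged into a fixed set of moments, whose update accumulates no error.

Some of the tools have precedents. Rows of high leverage are retained in streaming linear algebra [7,14]. Truncated expansions are translated in the fast multipole method [13] and are used for streaming kernel sums [6]. Lower bounds from the Borsuk–Ulam theorem are standard for nonlinear widths [9]. We know of no earlier bounded-memory filter with a relative error guarantee for (2), nor of a determination of its minimal order.

Section 2 presents the filter. Section 3 gives the minimal order, first in general and then under stability. Section 4 treats splines, model mismatch and system identification. Section 5 concludes, and the proofs are collected in the Appendix.

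## 2 The CV filter

### 2.1 State space model

In (1), the variables $x_1,\omega_k,e_k$ are centered and mutually uncorrelated, with covariances $P_1$, $Q_k$ and $\gamma>0$. The matrices $A_k,Q_k,P_1$ may be singular. The model only serves to define the score: the observed $y_k$ are arbitrary real numbers.

Starting from $\hat x_1=0$, the Kalman filter is
$$
\begin{aligned}
s_t&=C_tP_tC_t^T+\gamma, & \nu_t&=y_t-C_t\hat x_t,\\
K_t&=A_tP_tC_t^T/s_t, & F_t&=A_t-K_tC_t,\\
\hat x_{t+1}&=F_t\hat x_t+K_ty_t, & P_{t+1}&=F_tP_tF_t^T+\gamma K_tK_t^T+Q_t .
\end{aligned}\tag{3}
$$
Let $\mathcal M(n,\kappa)$ be the class of all models with $n$ states such that
$$
s_t\le\kappa\gamma\quad\text{for every }t. \tag{4}
$$

**Definition.** A *filter of order $D$* is a recursion $X_t=f_t(X_{t-1},y_t)\in\mathbb R^D$, with $X_0=0$, continuous $f_t$, and output $g_t(X_t)$. The maps $f_t,g_t$ may depend in any way on $P_1,\gamma$ and $(A_k,C_k,Q_k)_{k\le t}$. The filter is *$\varepsilon$-accurate* on a class of models if
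$$
|g_t(X_t)-\mathrm{CV}_t|\le\varepsilon\,\mathrm{CV}_t
$$
for every model in the class, every data sequence and every $t$.

As usual, the order counts the variables driven by the data and not the gains. The Kalman filter has order $n$ and the GCV filter has order $2n+1$.

### 2.2 The filter equations

Let $V_t=\operatorname{Var}(Y_t)$. To each measurement $k\le t$ attach the triple $\xi_{k,t}=(u_{k,t},d_{k,t},b_{k,t})$, where
$$
u_{k,t}=[V_t^{-1}Y_t]_k,\qquad d_{k,t}=[V_t^{-1}]_{kk},\qquad b_{k,t}=F_t\cdots F_{k+1}K_k .
$$
Since $H_t=I-\gamma V_t^{-1}$, we have $\mathrm{CV}_t=\sum_k u_{k,t}^2/d_{k,t}^2$. When $y_t$ arrives, all the old triples undergo the same map (Lemma 7):
$$
T_t(u,d,b)=\Big(u-\frac{\nu_t}{s_t}C_tb,\ \ d+\frac{(C_tb)^2}{s_t},\ \ F_tb\Big). \tag{5}
$$

Fix an integer $p\ge1$ and a threshold $\eta\in(0,1]$. Using multi-indices $\alpha\in\mathbb N_0^n$, let $\phi(u,d,b)$ be the vector with entries
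$$
\phi_{i,\alpha}=\frac{u^ib^\alpha}{d^{\,j+1}},\qquad i\in\{0,1,2\},\quad i+|\alpha|=2j,\quad j\in\{1,\dots,p\}.
$$
In particular, $\phi_{2,0}=u^2/d^2$. The binomial series gives the formal expansion
$$
\phi_{i,\alpha}\circ T_t=\Big(u-\frac{\nu_t}{s_t}C_tb\Big)^i(F_tb)^\alpha\sum_{l\ge0}\binom{-j-1}{l}\frac{(C_tb)^{2l}}{s_t^l\,d^{\,j+l+1}} . \tag{6}
$$
The terms with $j+l\le p$ form a linear combination of the entries of $\phi$. Let $\Phi_t$ be the matrix whose row $(i,\alpha)$ holds its coefficients.

The filter maintains a buffer of triples and a vector $M$ indexed like $\phi$. Below, $P^+$ is the pseudoinverse.

**CV filter**

*Initialization.* The buffer is empty and $M=0$.

*Update at time $t$.*

1. Perform the Kalman step (3).
2. Replace $M$ by $\Phi_tM$ and apply $T_t$ to each triple in the buffer.
3. Append the triple $(\nu_t/s_t,\,1/s_t,\,K_t)$.
4. *Retire* each triple that satisfies
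$$
b^TP_{t+1}^+b\le\eta\,d . \tag{7}
$$
That is, add $\phi(u,d,b)$ to $M$ and delete the triple.
5. Return $\widehat{\mathrm{CV}}_t=M_{2,0}+\sum_{\text{buffer}}u^2/d^2$.

**Theorem 1.** *For every model (1), every data sequence and every $t$,*
$$
|\widehat{\mathrm{CV}}_t-\mathrm{CV}_t|\le(3\eta)^p\,\mathrm{CV}_t .
$$
*On $\mathcal M(n,\kappa)$, the buffer holds at most $n\kappa/\eta$ triples after each update, and the filter has order at most*
$$
n+\binom{n+2p-1}{n}+\frac{n\kappa}{\eta}. \tag{8}
$$
*Including the variables that do not depend on the data, it retains $O\big(\binom{n+2p}{n}+n^2\kappa/\eta\big)$ numbers. The cost of an update is polynomial in this quantity and independent of $t$.*

The case $p=1$ shows the link with [5]. Here $M$ consists of a scalar $S$, a vector $\zeta$ and a matrix $\Sigma$, which collect $u^2/d^2$, $-ub/d^2$ and $bb^T/d^2$. Step 2 acts on them by
$$
S\leftarrow S+2\frac{\nu_t}{s_t}C_t\zeta+\frac{\nu_t^2}{s_t^2}C_t\Sigma C_t^T,\qquad
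\zeta\leftarrow F_t\Big(\zeta+\frac{\nu_t}{s_t}\Sigma C_t^T\Big),\qquad
\Sigma\leftarrow F_t\Sigma F_t^T .
$$
The GCV filter propagates these same three sums with equal weights in place of $1/d^2$. The CV filter waits until the weight of a measurement has settled before adding it. With $\eta=\varepsilon/3$, the order is at most $2n+1+3n\kappa/\varepsilon$ and an update costs $O(n^3\kappa/\varepsilon)$. This version suits large $n$, while larger $p$ suits high accuracy.

## 3 Asymptotic behavior of the minimal order

### 3.1 General models

Let $D_{n,\kappa}(\varepsilon)$ be the least order of a filter that is $\varepsilon$-accurate on $\mathcal M(n,\kappa)$.

**Theorem 2.** *For every fixed $n\ge1$ and $\kappa\ge2$, as $\varepsilon\to0$,*
$$
D_{n,\kappa}(\varepsilon)=\frac{1+o(1)}{n!}\left(\frac{2\log(1/\varepsilon)}{n\log\log(1/\varepsilon)}\right)^n . \tag{9}
$$
*The CV filter attains this order. The lower bound already holds for models with $A_k=I$ and $Q_k=0$. In particular, no filter of finite order computes CV exactly on $\mathcal M(n,\kappa)$.*

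The bound is not an artifact of continuity. Section 6.3 shows that a filter with arbitrary transition maps needs $\Omega(D_{n,\kappa}(\varepsilon)\log(1/\varepsilon))$ bits, even on a finite set of bounded records.

Two features of (8) are also unavoidable. It cannot be replaced by a polynomial in $n$ and $\log(1/\varepsilon)$, and it must grow as a power of $\kappa$. In particular, assumption (4) cannot be dropped.

**Proposition 3.** *One has*
$$
D_{n,2}\big(\mathrm e^{-50n^2}\big)\ge2^n-n-1,\qquad D_{3,\kappa}(1/2)\ge\lfloor\kappa^{1/4}/2\rfloor-3 .
$$

### 3.2 Models with an exponentially stable filter

For $\Gamma>0$ and $0<\lambda<1$, let $\mathcal S(n,\Gamma,\lambda)$ be the class of models with $n$ states such that
$$
(C_tb_{k,t-1})^2\,s_k/s_t\le\Gamma\lambda^{t-k}\qquad(k<t). \tag{10}
$$
This says that the effect of $y_k$ on later predictions decays exponentially. Every time-invariant, stabilizable and detectable model lies in such a class, because $P_t$ converges and $F_t$ tends to a stable matrix [2,5].

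A fixed-lag smoother needs a lag proportional to $\log(1/\varepsilon)$ to bring the bound (10) down to $\varepsilon$. The moments allow a smaller order.

**Theorem 4.** *For fixed $n,\Gamma,\lambda$, the least order of an $\varepsilon$-accurate filter on $\mathcal S(n,\Gamma,\lambda)$ is*
$$
\Theta\Big((\log(1/\varepsilon))^{n/(n+1)}\Big)\qquad(\varepsilon\to0).
$$
*It is attained by the CV filter with (7) replaced by retirement at a fixed age.*

## 4 Examples

### 4.1 Smoothing splines

If $\operatorname{Var}(C_kx_k)\le v$ for all $k$, then (4) holds with $\kappa=1+v/\gamma$. This covers the integrated Wiener process models of smoothing splines [20] on a bounded interval, with a proper initial covariance. The number and spacing of the samples play no role. For cubic splines $n=2$, so order $(\frac12+o(1))(\log(1/\varepsilon)/\log\log(1/\varepsilon))^2$ suffices for every sampling pattern.

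### 4.2 On-line tuning under model mismatch

Suppose that $y_k=z_k+e_k$, where $(z_k)$ is any deterministic signal. The $e_k$ are independent, centered and Gaussian, with unknown variances $\sigma_k^2\le\sigma^2$. Take $G$ deterministic candidate models satisfying (4), none of which need be correct. For model $j$ define the leave-one-out risk
$$
\mathcal R_t(j)=\sum_{k\le t}\mathbb E\big(z_k-\hat y_t^{-k}(j)\big)^2 .
$$
Run an $\varepsilon$-accurate CV filter for each model, and let $\hat\jmath_t$ minimize their outputs.

**Proposition 5.** *Let $0<\varepsilon\le c\le1/10$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $t$,*
$$
\mathcal R_t(\hat\jmath_t)\le(1+5c)\min_j\mathcal R_t(j)+\frac{45\sigma^2\kappa^2}{c}\log\frac{3Gt(t+1)}{\delta}+5\varepsilon\sigma^2t .
$$

The statistical argument is a standard one, in the line of [3,16]. What Theorem 1 adds is that the rule can be run on-line. Over a horizon $T$, the choice $\varepsilon=1/T$ makes the last term at most $5\sigma^2$ and needs filters of order only $O((\log T/\log\log T)^n)$.

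GCV has no such guarantee, as the following instance of the phenomenon in [3] shows. Let the model have a scalar state of unit variance, constant on blocks of three instants and uncorrelated between blocks. Within each block let $C_k=1,1,0$. Let the true signal be zero, with $\sigma_k=1,1,0$.

Each block of $H_t$ has the single nonzero eigenvalue $h=2/(2+\gamma)$. By the strong law of large numbers,
$$
\mathrm{GCV}_t=\frac{t\,\|Y_t-H_tY_t\|^2}{(t-\operatorname{Tr}H_t)^2}\longrightarrow\frac{3\,(1+(1-h)^2)}{(3-h)^2}.
$$
The limit is uniquely minimized at $h=1/2$, that is, at $\gamma=2$. However, the leave-one-out risk per block is $2/(1+\gamma)^2$, and the mean squared error of the smoother per block is $4/(2+\gamma)^2$.

On a grid $\{2,\bar\gamma\}$, GCV therefore eventually selects $2$ and loses a factor of order $\bar\gamma^2$ in both risks. For $\bar\gamma\ge9$ and $\varepsilon\le0.01$, Proposition 5 with $c=1/10$ shows that the CV filters almost surely select $\bar\gamma$ for all large $t$.

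### 4.3 Recursive regularized system identification

Kernel-based estimation of an impulse response of length $n$ corresponds to $A_k=I$ and $Q_k=0$. The matrix $P_1$ is the kernel and $C_k$ contains past inputs [5]. Here no assumption is needed.

**Proposition 6.** *If $A_k=I$ and $Q_k=0$, all the conclusions of Theorem 1 hold with $\kappa$ replaced by $2$, for arbitrary $P_1$, $\gamma$ and $(C_k)$. Consequently, (9) is also the minimal order for the class of all regularized least squares problems with $n$ coefficients.*

Thus the memory bound does not deteriorate for a weak regularizer, an ill-conditioned kernel or a poorly exciting input.

## 5 Conclusions

Leave-one-out cross validation can be propagated forward in time with bounded memory and any prescribed relative accuracy. The filter presented here has asymptotically the smallest possible order, and it brings the robustness of CV to on-line tuning.

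The analysis assumes exact arithmetic, and rounding errors have not been studied. The lower bounds are worst-case statements over classes whose matrices are revealed on-line. The minimal order for an individual model known in advance may be smaller.

## 6 Appendix

### 6.1 Derivation of the CV filter

**Lemma 7.** *One has $\xi_{t,t}=(\nu_t/s_t,1/s_t,K_t)$, and $\xi_{k,t}=T_t(\xi_{k,t-1})$ for $k<t$. In particular, $d_{k,t}\ge1/s_k$.*

**Proof.** The statement about $b$ is immediate. By (3), $\hat x_j=\sum_{k<j}b_{k,j-1}y_k$. Hence $\partial\nu_j/\partial y_k$ is $0$ for $j<k$, is $1$ for $j=k$, and is $-C_jb_{k,j-1}$ for $j>k$.

The innovations are uncorrelated with variances $s_j$, so $Y_t^TV_t^{-1}Y_t=\sum_{j\le t}\nu_j^2/s_j$ identically in $Y_t$. Differentiating once and twice in $y_k$ gives
$$
u_{k,t}=\frac{\nu_k}{s_k}-\sum_{j=k+1}^t\frac{\nu_j}{s_j}C_jb_{k,j-1},\qquad
d_{k,t}=\frac1{s_k}+\sum_{j=k+1}^t\frac{(C_jb_{k,j-1})^2}{s_j}.\qquad\blacksquare
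$$

These are the sums that [8,15] evaluate backwards. The next lemma is the counting principle.

**Lemma 8.** *For every model and all $k\le\tau\le t$,*
$$
\sum_{i\le\tau}b_{i,\tau}^TP_{\tau+1}^+b_{i,\tau}\le\frac n\gamma,\qquad
0\le d_{k,t}-d_{k,\tau}\le b_{k,\tau}^TP_{\tau+1}^+b_{k,\tau}.
$$

**Proof.** Put $\Sigma_{j+1}=\sum_{i\le j}b_{i,j}b_{i,j}^T$ and $\Sigma_1=0$. Then $\Sigma_{j+1}=F_j\Sigma_jF_j^T+K_jK_j^T$, so this is the matrix $\partial P_{j+1}/\partial\gamma$ of [5]. By (3) and induction,
$$
P_{j+1}-\gamma\Sigma_{j+1}=F_j(P_j-\gamma\Sigma_j)F_j^T+Q_j\succeq0 .
$$
Write $P=P_{\tau+1}$. It follows that each $b_{i,\tau}$ is in the range of $P$ and that $\operatorname{Tr}(P^+\Sigma_{\tau+1})\le n/\gamma$. This is the first claim.

For $j>\tau$ let $O_j=C_jF_{j-1}\cdots F_{\tau+1}$, and set $N=\sum_{j=\tau+1}^tO_j^TO_j/s_j$. Lemma 7 gives
$$
d_{k,t}-d_{k,\tau}=b_{k,\tau}^TNb_{k,\tau}\ge0 .
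$$
Under the model, the error $\tilde x_j=x_j-\hat x_j$ satisfies $\tilde x_{j+1}=F_j\tilde x_j+\omega_j-K_je_j$ and $\nu_j=C_j\tilde x_j+e_j$. Thus $\operatorname{Cov}(\nu_j,\tilde x_{\tau+1})=O_jP$. Bessel's inequality for the orthonormal variables $\nu_j/\sqrt{s_j}$ yields $PNP\preceq P$. Writing $b_{k,\tau}=Pv$, we obtain
$$
b_{k,\tau}^TNb_{k,\tau}\le v^TPv=b_{k,\tau}^TP^+b_{k,\tau}.\qquad\blacksquare
$$

**Proof of Theorem 1.** By Lemma 7, the triples in the buffer contribute their exact terms to the output. A triple retired at time $\tau\le t$ contributes the entry $(2,0)$ of
$$
\Phi_t\cdots\Phi_{\tau+1}\,\phi(\xi_{k,\tau}). \tag{11}
$$

To evaluate it, consider formal power series in $(u,b)$ with coefficients in $\mathbb R[d,d^{-1}]$, treating the $\nu_j$ as constants. Substitution of $T_j$, with negative powers expanded as in (6), is a ring homomorphism that never lowers the degree in $(u,b)$. Modulo terms of degree greater than $2p$ we have $\phi\circ T_j\equiv\Phi_j\phi$. By induction,
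$$
\phi\circ T_t\circ\dots\circ T_{\tau+1}\equiv\Phi_t\cdots\Phi_{\tau+1}\phi .
$$
So truncating at every step has the same effect as truncating once.

The composite map sends $u$ to $u-v^Tb$ for some vector $v$, and sends $d$ to $d+b^TNb$, with $N$ as in Lemma 8. The part of $(u-v^Tb)^2(d+b^TNb)^{-2}$ of degree at most $2p$ is
$$
\frac{(u-v^Tb)^2}{d^2}\sum_{l=0}^{p-1}(l+1)(-\theta)^l,\qquad\theta=\frac{b^TNb}{d}.
$$
Evaluate this at $\xi_{k,\tau}$, where $u-v^Tb=u_{k,t}$ and $d(1+\theta)=d_{k,t}$. Summing the finite series shows that the entry $(2,0)$ of (11) equals
$$
\frac{u_{k,t}^2}{d_{k,t}^2}\Big[1-(-\theta)^p(p+1+p\theta)\Big],\qquad\theta=\frac{d_{k,t}-d_{k,\tau}}{d_{k,\tau}}. \tag{12}
$$
By (7) and Lemma 8, $0\le\theta\le\eta$. The relative error of this term is therefore at most $(2p+1)\eta^p\le(3\eta)^p$. All the terms of $\mathrm{CV}_t$ are nonnegative, so the same bound holds for the sum.

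Under (4), a triple left in the buffer satisfies $b^TP_{t+1}^+b>\eta d\ge\eta/(\kappa\gamma)$. By Lemma 8 there are at most $n\kappa/\eta$ such triples.

The variables $d,b$, the retirement times and the moments $M_{0,\alpha}$ depend only on the model up to the current time. The data drive the following variables, all through polynomial maps:

- the vector $\hat x_{t+1}$;
- one number $u$ per stored triple;
- the $M_{2,\alpha}$ with $|\alpha|\le2p-2$ even, and the $M_{1,\alpha}$ with $|\alpha|\le2p-1$ odd.

The last group has one element for each $\alpha$ with $|\alpha|\le2p-1$, which gives (8). The storage bound follows by counting the remaining variables. Each row of $\Phi_t$ is found by expanding at most $p$ products of at most $2p$ linear forms. Every intermediate polynomial has at most $3\binom{n+2p}{n}$ coefficients, so the cost is polynomial as claimed. $\blacksquare$

**Proof of Proposition 6.** In this case $b_{k,t}=P_{t+1}C_k^T/\gamma$ and $h_k:=[H_t]_{kk}=C_kP_{t+1}C_k^T/\gamma$. Hence $b_{k,t}^TP_{t+1}^+b_{k,t}=h_k/\gamma$, while $d_{k,t}=(1-h_k)/\gamma$. A stored triple therefore has $h_k>\eta/(1+\eta)\ge\eta/2$.

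The matrix $H_t$ has rank at most $n$ and eigenvalues in $[0,1)$. So $\sum_kh_k\le n$, and at most $2n/\eta$ triples are stored. This count was the only use of (4). The last assertion follows from the proof of Theorem 2 below. $\blacksquare$

### 6.2 A separation lemma

For an integer $r\ge1$ let
$$
\Lambda_r=\{a\in\mathbb Z^n:\|a\|_1\le r\},\qquad m_r=|\Lambda_r|,\qquad\psi(x)=\frac{1+x}{(1+x^2)^2}.
$$
For fixed $n$, comparison with the volume of the $\ell_1$ ball gives $m_r\sim(2r)^n/n!$.

We use a consequence of V. Markov's coefficient inequality [18]: a real polynomial $g$ of degree at most $q$ satisfies $|g^{(j)}(0)|\le q^j\max_{[-1,1]}|g|$. Applied to one variable at a time, it gives
$$
|\partial^\alpha g(0)|\le q^{|\alpha|}\max_{[-1,1]^n}|g| \tag{13}
$$
for polynomials of degree at most $q$ in $n$ variables.

**Lemma 9.** *Let $0<\rho\le1/(4\mathrm e^4n)$. For all real weights $(\mu_a)_{a\in\Lambda_r}$,*
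$$
\max_{v\in[-1,1]^n}\Big|\sum_a\mu_a\,\psi(\rho\,v^Ta/r)\Big|\ge\frac12\Big(\frac{\rho}{\mathrm e^4n}\Big)^{2r}\sum_a|\mu_a| .
$$

**Proof.** Normalize so that $\sum|\mu_a|=1$. We first find a moment of $\mu$ that is not too small, using Newton interpolation on a lower set [10].

List the integers as $\chi_0,\chi_1,\ldots=0,1,-1,2,-2,\ldots$. Then $\Lambda_r$ consists of the points $(\chi_{\alpha_1},\dots,\chi_{\alpha_n})$ with $\sum_i\lceil\alpha_i/2\rceil\le r$. This set of multi-indices is closed under decreasing a coordinate, and its elements have $|\alpha|\le2r$. The function $f(a)=\operatorname{sign}\mu_a$ is interpolated on $\Lambda_r$ by
$$
\sum_\alpha f[\alpha]\prod_{i=1}^n\prod_{l<\alpha_i}(x_i-\chi_l),
$$
where $f[\alpha]$ is the tensor divided difference on the nodes with indices at most $\alpha$. Indeed, at the node with index $\alpha'$ only the terms $\alpha\le\alpha'$ survive, and they form the tensor Newton formula on that box.

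The nodes $\chi_0,\dots,\chi_j$ form a set of consecutive integers, so $|f[\alpha]|\le2^{|\alpha|}/\alpha!$. As a polynomial in $x/r$, each factor $x_i-\chi_l$ has absolute coefficient sum at most $2r$. The absolute coefficient sum of the interpolant is thus at most
$$
\sum_{|\alpha|\le2r}\frac{(4r)^{|\alpha|}}{\alpha!}=\sum_{j\le2r}\frac{(4rn)^j}{j!}\le(\mathrm e^2n)^{2r}.
$$
Since $\sum\mu_af(a)=1$, some $\alpha$ with $j=|\alpha|\le2r$ satisfies
$$
\Big|\sum_a\mu_a(a/r)^\alpha\Big|\ge(\mathrm e^2n)^{-2r}. \tag{14}
$$

Let $g(v)$ be the sum in the statement and let $\bar g$ be its Taylor polynomial of degree $4r$. The Taylor coefficients of $\psi$ satisfy $|\psi_l|=\lfloor l/2\rfloor+1$, and
$$
\partial^\alpha\bar g(0)=\psi_j\,j!\,\rho^j\sum_a\mu_a(a/r)^\alpha .
$$
From (13), (14) and $(4r)^j/j!\le\mathrm e^{4r}$ we get $\max_{[-1,1]^n}|\bar g|\ge(\rho/(\mathrm e^4n))^{2r}$. On the cube $|v^Ta/r|\le1$, so
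$$
|g-\bar g|\le\sum_{l>4r}2^{l-1}\rho^l\le\tfrac12(2\rho)^{4r}\le\tfrac12\Big(\frac\rho{\mathrm e^4n}\Big)^{2r}.
$$
The triangle inequality completes the proof. $\blacksquare$

### 6.3 A family of hard models

Put $m=m_r$ and $t=m-1$, and fix $0<\vartheta\le(2m)^{-1/2}$. For $a\in\Lambda_r$ let
$$
\beta_a=\vartheta a/r,\qquad d_a=(1+\|\beta_a\|^2)^{-1}\in[2/3,1].
$$
Take $A_k=I$, $Q_k=0$ and $\gamma=1$. Choose one representative $a$ from each pair $\pm a$ of nonzero points of $\Lambda_r$. Assign to it two of the instants $1,\dots,t$, both with $C_k=\sqrt{d_a}\,\beta_a^T$. Set
$$
P_1=\Big(I-\sum_{k\le t}C_k^TC_k\Big)^{-1}.
$$
The sum has norm at most $1/2$, so $P_k\preceq P_1\preceq2I$ and $P_{t+1}=I$.

Finally, let $C_{t+1}$ be any row of norm at most one, and let $C_k=0$ afterwards. Call this family $\mathcal H(r,\vartheta)$. All its innovation variances are at most $2$, so it is contained in $\mathcal M(n,2)$.

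**Lemma 10.** *Suppose that*
$$
36\,m\,\varepsilon<\Big(\frac{\vartheta}{4\mathrm e^8n^2}\Big)^{2r}. \tag{15}
$$
*Then every filter that is $\varepsilon$-accurate on $\mathcal H(r,\vartheta)$ has order $D\ge m-1-n$.*

**Proof.** At time $t$, the two measurements assigned to $a$ have $b=\sqrt{d_a}\beta_a$ and $d=1-d_a\|\beta_a\|^2=d_a$. Since $V_t$ is invertible, we may specify the data through $V_t^{-1}Y_t$. For $q_a,\ell_a\in[-1,1]$, give these two measurements the values
$$
u=\tfrac12\Big(\ell_a\pm\sqrt{4+2q_a-\ell_a^2}\Big).
$$
Their sum is $\ell_a$ and the sum of their squares is $2+q_a$.

The pair $(X_t,\hat x_{t+1})\in\mathbb R^{D+n}$ does not depend on $C_{t+1}$. It is a continuous function of $(q,\ell)$ on the sphere $\|q\|_1+\|\ell\|_1=1$ in $\mathbb R^t$. Suppose that $D+n\le t-1$. By the Borsuk–Ulam theorem, the pair takes the same value at some antipodal points $(q,\ell)$ and $(-q,-\ell)$. We show that one more measurement separates the scores of these two records.

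For $v\in[-1,1]^n$ put $w=v/(4\mathrm e^4n)$ and $C_{t+1}=w^T/\sqrt{1-\|w\|^2}$. This row is admissible, and $C_{t+1}/\sqrt{s_{t+1}}=w^T$. Append to both records the measurement
$$
y_{t+1}=C_{t+1}\hat x_{t+1}-\tfrac12\sqrt{s_{t+1}} .
$$
The filter returns the same output for the two extended records.

Write $\pi_a=w^T\beta_a$. By (5), each $u$ assigned to $a$ increases by $\frac12\sqrt{d_a}\pi_a$, and $d_a$ becomes $d_a(1+\pi_a^2)$. The score of the first record is therefore
$$
\mathrm{CV}_{t+1}=\frac{s_{t+1}}4+\sum_a\frac{2+q_a+\sqrt{d_a}\,\ell_a\pi_a+d_a\pi_a^2/2}{d_a^2(1+\pi_a^2)^2}, \tag{16}
$$
where the sum runs over the representatives. The second score is obtained by changing the sign of $(q,\ell)$. Both are at most $9m$, so $\varepsilon$-accuracy forces them to differ by at most $18m\varepsilon$.

Now set $\mu_{\pm a}=q_ad_a^{-2}\pm\ell_ad_a^{-3/2}$ and $\mu_0=0$. Then $\sum|\mu_a|\ge\|q\|_1+\|\ell\|_1=1$. By (16), the difference of the scores is
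$$
\sum_{a\in\Lambda_r}\mu_a\,\psi(\rho\,v^Ta/r),\qquad\rho=\frac{\vartheta}{4\mathrm e^4n}.
$$
By Lemma 9 and (15), its absolute value exceeds $18m\varepsilon$ for some $v$. This contradiction gives $D\ge t-n$. $\blacksquare$

For $\vartheta=(2m_r)^{-1/2}$, condition (15) holds whenever
$$
\varepsilon\le(\mathrm e^{20}n^4m_r)^{-(r+1)}. \tag{17}
$$

*Counting bits.* Suppose that (17) holds with $\sqrt\varepsilon$ in place of $\varepsilon$. Take $\ell=0$, so that $\sum_kC_k^Tu_{k,t}=0$. Then $\hat x_{t+1}=0$ and $y_k=u_{k,t}\in[-2,2]$. Let each $q_a$ range over a grid of spacing $2\sqrt\varepsilon$ in $[-1,1]$.

For two distinct grid points $q,q'$, the argument above applies with $q$ replaced by $(q-q')/2$ and with $\sum|\mu_a|\ge\sqrt\varepsilon$. The two records must therefore lead to distinct states, whether or not the filter is continuous. This requires at least $\frac14(m_r-1)\log_2(1/\varepsilon)$ bits. Taking $r\sim\log(1/\varepsilon)/(3n\log\log(1/\varepsilon))$ proves the statement made after Theorem 2.

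### 6.4 Proofs of Theorems 2 and 4

Write $L=\log(1/\varepsilon)$, and assume that $L$ is large.

**Proof of Theorem 2.** In Theorem 1 take
$$
3\eta=\frac{(\log L)^{n+1}}{L^n},\qquad p=\Big\lceil\frac L{\log(1/(3\eta))}\Big\rceil\sim\frac L{n\log L}.
$$
Then $(3\eta)^p\le\varepsilon$ and $n\kappa/\eta=o(p^n)$. Hence (8) equals $(1+o(1))(2p)^n/n!$, which is the upper bound.

For the lower bound, fix $c\in(0,1)$ and take $r=\lfloor cL/(n\log L)\rfloor$. Then
$$
(r+1)\log(\mathrm e^{20}n^4m_r)=(c+o(1))L,
$$
so (17) holds for large $L$. Lemma 10 gives order at least $(1+o(1))(2r)^n/n!$. Letting $c\uparrow1$ proves (9). An exact filter would be $\varepsilon$-accurate for every $\varepsilon$, so none has finite order. $\blacksquare$

**Proof of Theorem 4.** Retire triple $k$ at time $k+J$, so that the buffer holds at most $J$ triples. By Lemma 7 and (10), the number $\theta$ in (12) is at most $\eta:=\Gamma\lambda^{J+1}/(1-\lambda)$. The proof of Theorem 1 then gives accuracy $(3\eta)^p$ with order $n+J+\binom{n+2p-1}{n}$. For $J=\lceil L^{n/(n+1)}\rceil$, accuracy $\varepsilon$ is reached with $p=O(L^{1/(n+1)})$. This is the upper bound.

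In $\mathcal H(r,\vartheta)$, the quantity $C_jb_{k,j-1}=C_jP_jC_k^T$ vanishes for $j>m$. For $k<j\le m$ its absolute value is at most $2\vartheta$, and $s_k/s_j\le2$. Hence the family satisfies (10) if
$$
\vartheta^2=\min\{\Gamma\lambda^m/8,\ 1/(2m)\}.
$$
For this choice $\log(1/\vartheta)=O(m)=O(r^n)$. Thus (15) holds for $r=\lfloor cL^{1/(n+1)}\rfloor$ with a small constant $c>0$. Lemma 10 gives order $\Omega(r^n)=\Omega(L^{n/(n+1)})$. $\blacksquare$

### 6.5 Proof of Proposition 3

For the first claim take $r=n$. Then $2^n\le m_n\le2^n\binom{2n}{n}\le8^n$, so (17) holds for $\varepsilon=\mathrm e^{-50n^2}$. Lemma 10 gives the bound.

For the second claim let $t=\lfloor\kappa^{1/4}/2\rfloor$, which we may assume is at least $4$. Take $\gamma=1$ and $x_k=(g_k,\zeta_k)\in\mathbb R^2\times\mathbb R$. Let the $\zeta_k$ be uncorrelated with variance $\kappa-1$, and let
$$
g_1=0,\qquad g_{k+1}=g_k+(1,k)^T\zeta_k,\qquad y_k=\zeta_k+e_k\quad(k\le t).
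$$
Then $V_t=\kappa I$, so $u_{k,t}=y_k/\kappa$ and $d_{k,t}=1/\kappa$. Also $b_{k,t}=(1-1/\kappa)(1,k,0)^T$.

Choose $C_{t+1}=(j,-1,0)$ with $1\le j\le t$, and $C_k=0$ afterwards. Since
$$
s_{t+1}=1+(1-1/\kappa)\sum_{k\le t}(j-k)^2\le t^3,
$$
the model lies in $\mathcal M(3,\kappa)$. If $\nu_{t+1}=0$, then (5) gives
$$
\mathrm{CV}_{t+1}=\sum_{k\le t}\frac{y_k^2}{(1+\theta_k)^2},\qquad\theta_j=0,\qquad\theta_k\ge\frac{\kappa}{4t^3}\ge4t\quad(k\ne j).
$$

Let $y_k=\sqrt{1+q_k}$ with $\|q\|_\infty=1$. If $D+3\le t-1$, the Borsuk–Ulam theorem gives points $q$ and $-q$ with the same $(X_t,\hat x_{t+1})$. Pick $j$ with $|q_j|=1$ and append $y_{t+1}=C_{t+1}\hat x_{t+1}$ to both records. One score is at least $2$ and the other is at most $1/8$. No common output approximates both with relative error $1/2$. Hence $D\ge t-3$. $\blacksquare$

### 6.6 Proof of Proposition 5

We use the following inequality [4], which extends one of Laurent and Massart [11]. For a standard Gaussian vector $g$, a symmetric matrix $W$, a vector $l$ and $x>0$, with probability at least $1-\mathrm e^{-x}$,
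$$
g^TWg-\operatorname{Tr}W+l^Tg\le2\sqrt{\big(\|W\|_F^2+\|l\|^2/2\big)x}+2\|W\|x . \tag{18}
$$

Fix $t$ and a model. Write $Y_t=Z+E$ with $E=\Omega g$ and $\Omega=\operatorname{diag}(\sigma_k)$. Let
$$
R=\operatorname{diag}(d_{k,t})^{-1}V_t^{-1},\qquad B=I-R .
$$
The leave-one-out estimates are $BY_t$, and $B$ has zero diagonal. Since $d_{k,t}\ge1/(\kappa\gamma)$ and $V_t\succeq\gamma I$, we have $\|R\|\le\kappa$ and $\|B\|\le2\kappa$. Moreover,
$$
\mathcal R_t=\|RZ\|^2+\|B\Omega\|_F^2,\qquad\mathrm{CV}_t=\|R(Z+E)\|^2 .
$$

Set $W=\Omega(R^TR-I)\Omega=\Omega(B^TB-B-B^T)\Omega$ and $l=2\Omega R^TRZ$. The zero diagonal of $B$ gives $\operatorname{Tr}W=\|B\Omega\|_F^2$. Therefore
$$
\Delta:=\mathrm{CV}_t-\|E\|^2-\mathcal R_t=g^TWg-\operatorname{Tr}W+l^Tg .
$$
We also have
$$
\|W\|\le\sigma^2\kappa^2,\qquad\|W\|_F\le4\sigma\kappa\|B\Omega\|_F,\qquad\|l\|\le2\sigma\kappa\|RZ\| .
$$

Apply (18) to $\pm\Delta$ for each model, and to $\|E\|^2$, with $x=\log(3Gt(t+1)/\delta)$. By a union bound, with probability at least $1-\delta$, for all $t$ and all models,
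$$
|\Delta|\le8\sigma\kappa\sqrt{\mathcal R_tx}+2\sigma^2\kappa^2x\le c\,\mathcal R_t+\frac{18\sigma^2\kappa^2x}{c},\qquad\|E\|^2\le\sigma^2(2t+3x).
$$
The accuracy of the filters gives $(1-\varepsilon)\mathrm{CV}_t(\hat\jmath_t)\le(1+\varepsilon)\mathrm{CV}_t(j)$ for every $j$. Since $\varepsilon\le c$, it follows that
$$
(1-c)^2\mathcal R_t(\hat\jmath_t)\le(1+c)^2\mathcal R_t(j)+\frac{36\sigma^2\kappa^2x}{c}+2\varepsilon\sigma^2(2t+3x).
$$
Dividing by $(1-c)^2\ge0.81$ gives the claim. $\blacksquare$

## References

[1] D. M. Allen. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics*, 16, 1974.

[2] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

[3] D. W. K. Andrews. Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics*, 47, 1991.

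[4] I. Bechar. A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595, 2009.

[5] G. Bottegal and G. Pillonetto. The generalized cross validation filter. arXiv:1706.02495, 2017.

[6] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[7] G. Cormode, C. Dickens and D. P. Woodruff. Leveraging well-conditioned bases: streaming and distributed summaries in Minkowski $p$-norms. *ICML*, 2018.

[8] P. de Jong. A cross-validation filter for time series models. *Biometrika*, 75:594–600, 1988.

[9] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

[10] N. Dyn and M. S. Floater. Multivariate polynomial interpolation on lower sets. *Journal of Approximation Theory*, 177, 2014.

[11] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

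[12] G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21, 1979.

[13] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[14] R. Kannan, C. Bhattacharyya, P. Kacham and D. P. Woodruff. LevAttention: time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462, 2024.

[15] R. Kohn and C. F. Ansley. A fast algorithm for signal extraction, influence and cross-validation in state space models. *Biometrika*, 76, 1989.

[16] K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics*, 15, 1987.

[17] M. Paltorp, L. Caglio, T. Chen, E. Katsanos and M. S. Andersen. On the sequentially semiseparable structure of SDE-induced kernels and efficient algorithms for kernel-based estimation problems. arXiv:2610.05856, 2026.

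[18] T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.

[19] M. Stone. Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society B*, 36, 1974.

[20] G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
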